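\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype,tabularx}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathfrak{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sgn}{sgn}

\title{Erasable Feature Domains: When Order-Preserving Recoding Can Remove Every Predictive Contribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An increasing bijection applied to each feature preserves all Shannon information and all ranks, but it can change what the features contribute to an affine classifier. We ask when such recodings can drive every contribution to zero at once, and we answer the question for all sources with a density and a balanced binary target. Erasure is possible exactly when the features can be questioned exhaustively about noncrossing intervals so that no permitted next question ever reveals anything about the target. For analytic sources, the criterion reduces to the vanishing of one conditional mutual information per feature. Two Gaussian classes can be erased if and only if their means agree and their covariance matrices have the same principal minors. A pure interaction among $m$ independent uniform features can always be erased when it is a sum of fewer than $m$ products, and this threshold is sharp. Whenever the criterion fails, a fixed positive advantage survives every increasing recoding. The result thus determines when the Cram\'er--Wold theorem holds uniformly over the scales on which the features are measured.
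\end{abstract}

\section{Introduction}
The scale on which a feature is recorded is often a convention. Amplitude, power and decibels rank the observations identically and carry the same information about any target. An affine classifier nevertheless treats them differently. Oladunni and Ganiyu-Adewumi study this effect through the contribution system of Complementary Feature Domains (CFD), which lists the accuracy that each representation adds to each coalition of the others \cite{cfd}. They bound its change under a given recoding. In their ECG experiment, cubing the coordinates of one representation costs between 7 and 20 points of accuracy.

That experiment raises a question about the extreme case: \emph{for which sources can increasing recodings remove the whole contribution system?} Thresholds on a single feature are unaffected by such recodings, so the issue is the fate of interactions. We find that some perfectly informative interactions can be removed, while some arbitrarily weak ones cannot.

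Earlier results leave this question open. By the Cram\'er--Wold theorem, distinct distributions disagree on some halfspace \cite{cramerwold}, so every recoding of an informative source retains some advantage over guessing. Zaitsev showed that there is no uniform bound over all pairs of distributions: their distribution functions can be $1/2$ apart while all their projections are arbitrarily close \cite{zaitsev}. Bobkov and G\"otze obtain quantitative versions under moment bounds \cite{bobkov}, which recoding does not preserve. Predictive $\mathcal V$-information \cite{xu} and linear concept erasure \cite{leace} concern what a restricted learner can extract, but do not identify what survives all changes of scale. We know of no previous characterization for a fixed source.

Our main contribution is a necessary and sufficient condition for erasure (Theorem~\ref{thm:main}). It is simplest for analytic sources (Theorem~\ref{thm:analytic}). Such a source, with features $D_1,\dots,D_m$ and target $Y$, can be erased if and only if, after reordering the features, there are \emph{folds} $\pi_1,\dots,\pi_{m-1}$ with
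\begin{equation}
I\big(Y;D_j\mid \pi_1(D_1),\dots,\pi_{j-1}(D_{j-1})\big)=0,\quad 1\le j\le m.
\label{eq:fold}
\end{equation}
A fold, defined in Section~\ref{sec:analytic}, glues pairs of values in a noncrossing pattern, as $x\mapsto|x|$ does. Thus the power of lossless recodings to defeat a restricted learner is decided by the Shannon information in certain lossy ones.

\section{Contribution Systems and Erasure}
Let $D=(D_1,\dots,D_m)$ have a density on $\R^m$, and let $Y$ be uniform on $\{-1,1\}$. Unequal priors are covered by using balanced accuracy, and vector representations by treating each coordinate as a domain. A \emph{recoding} is a tuple $g=(g_1,\dots,g_m)$ of increasing bijections of $\R$. Following \cite{cfd}, give a coalition $S\subseteq[m]$ the value
\begin{equation}
V_g(S)=\sup_{\theta,c}\Pr\Big[Y=\sgn\Big(\theta+\sum_{i\in S}c_ig_i(D_i)\Big)\Big].
\end{equation}
The contribution system $\cC_g$ consists of the numbers $\Delta_g(i\mid S)=V_g(S\cup\{i\})-V_g(S)$. Define the \emph{advantage} $\alpha(g)=2V_g([m])-1$. Since $V_g$ is monotone and $V_g(\varnothing)=1/2$,
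\begin{equation}
\frac{\alpha(g)}{2m}\le\|\cC_g\|_\infty\le\frac{\alpha(g)}2 .
\end{equation}
We call the source \emph{erasable} if $\inf_g\alpha(g)=0$. Equivalently, one sequence of recodings sends all contributions to zero.

After applying the logistic function to each coordinate if necessary, we may assume that $D$ lies in $[0,1]^m$. Altering $g$ on an event of probability $\varepsilon$ changes $\alpha(g)$ by at most $2\varepsilon$. The infimum may therefore be taken over continuous strictly increasing maps $g_i:[0,1]\to\R$. With $|A|$ denoting Lebesgue measure, put
\begin{equation}
\mu(A)=\E[Y\mathbf 1_{D\in A}]=\int_Af,\quad\ 
\omega(t)=\sup_{|A|\le t}\int_A|f|.
\end{equation}
Then $\omega(t)\to0$ as $t\to0$, and $\alpha(g)$ is the supremum of $|\int\sgn H\,d\mu|$ over the scores $H=\theta+\sum_ic_ig_i(x_i)$. A statistic of $D$ is independent of $Y$ exactly when $\mu$ vanishes on the sets it generates.

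\section{Erasure Under Iterated Cubic Recoding}
The XOR target and the cubic map appear separately in \cite{cfd}. With continuous features, combining them gives an erasable source.

\begin{proposition}[A perfectly informative source can be erased]
\label{prop:xor}
Let $D$ be uniform on $[-1,1]^2$ and $Y=\sgn(D_1D_2)$. The raw affine accuracy is at least $2/3$. After both coordinates are cubed $k$ times, it is at most $1/2+3^{1-k}$.
\end{proposition}
\begin{proof}
The rule $\sgn(D_1+D_2-2/3)$ has accuracy $\frac12+\frac14(\frac79-\frac19)=\frac23$. Now let $p=3^k$ and consider $\theta+c_1D_1^p+c_2D_2^p$. Two given nonzero terms have moduli within a factor $2$ of each other with probability at most $1-4^{-1/p}<2/p$. If no pair does, the score has the sign of its largest term. These events and the choice of that term depend only on $(|D_1|,|D_2|)$. Given these moduli, $Y$ is uncorrelated with $1$, $\sgn D_1$ and $\sgn D_2$. Hence the advantage is at most $6/p$.
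\end{proof}

Pairs of distributions with this behavior were already known \cite{zaitsev}. The example is useful because it shows the mechanism. Strong recoding makes the nested intervals $[-s,s]$ decide which coordinate controls the score, and membership in these intervals reveals nothing about $Y$. In general the intervals may branch, and different coordinates may take precedence in different places.

\section{Silent States and the Erasure Criterion}
Let $\cI$ be the compact set of intervals $[a,b]\subseteq[0,1]$, with the maximum distance between corresponding endpoints as metric. Two intervals \emph{cross} if they can be written as $[a,b]$ and $[a',b']$ with $a<a'<b<b'$. Crossing is an open condition, and noncrossing intervals have nested or disjoint interiors. Let $\cT$ be the set of \emph{trivial} intervals, namely $[0,1]$ and the single points.

A \emph{lamination} is a closed set $\cL$ with $\cT\subseteq\cL\subseteq\cI$ and no crossing pair. An interval is \emph{admissible} for $\cL$ if it crosses no member. A lamination is maximal exactly when it contains all its admissible intervals.

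A \emph{state} is a tuple $\sigma=(\sigma_1,\dots,\sigma_m)$ of laminations. It is \emph{silent} if
\begin{equation}
\mu\Big(J\times\prod_{k\ne j}B_k\Big)=0
\label{eq:silent}
\end{equation}
for every $j$, every $J$ admissible for $\sigma_j$, and all $B_k\in\sigma_k$. Here $J$ occupies coordinate $j$. One can read $\sigma_k$ as the questions ``is $D_k\in B$?'' asked so far. Silence says that their answers, together with the answer to any one further admissible question, are independent of $Y$.

Order states by coordinatewise inclusion. A \emph{maximal chain} is a totally ordered set of states to which no state can be added. Every chain extends to a maximal one. A maximal chain starts at $(\cT,\dots,\cT)$ and ends at a tuple of maximal laminations. It contains the intersection, and the closure of the union, of any nonempty family of its states, since these are comparable with all its states.

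\begin{lemma}[Covering, splitting and continuity]
\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] If the interiors of pairwise noncrossing intervals cover a compact interval, then one of them covers it.
\item[(b)] If $\cM$ is a maximal lamination and $A\subseteq[0,1]$ has positive measure, then some $B\in\cM$ satisfies $\frac13\le|A\cap B|/|A|\le\frac23$.
\item[(c)] Let $\sigma$ be a state of a maximal chain, other than the first. Suppose every smaller state $\tau$ of the chain has $\tau_j\ne\sigma_j$. Then, for $k\ne j$, the union of these $\tau_k$ is dense in $\sigma_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The maximal sets of a finite subcover are open and disjoint, and an interval is connected.

(b) Write $\nu(B)=|A\cap B|/|A|$ and suppose the claim fails. The members with $\nu\ge2/3$ are nested and form a compact set, so there is a smallest one, $[p,q]$. Every member properly inside it has $\nu<1/3$. The points $x\in[p,q]$ with $1/3\le\nu([p,x])\le2/3$ form a compact interval with $\nu=1/3$. By (a), one such $x$ is interior to no member properly inside $[p,q]$. Then $[p,x]$ is admissible and so belongs to $\cM$, a contradiction.

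(c) Let $\sigma^-$ be the closure of the union of the smaller states. If $\sigma^-=\sigma$ we are done. Otherwise $\sigma^-_j\ne\sigma_j$. Replacing $\sigma^-_j$ by $\sigma_j$ gives a state strictly above $\sigma^-$ and contained in $\sigma$. It belongs to the chain by maximality, so it equals $\sigma$.
\end{proof}

The next lemma identifies boxes that affine rules can detect. For $B=[a,b]$, take $\delta>0$ less than $(b-a)/2$ and less than each nonzero number among $a$ and $1-b$. For an increasing function $g$, set
\begin{align*}
u&=g(a+\delta)-g(a-\delta),&v&=g(b-\delta)-g(a+\delta),\\
u'&=g(b+\delta)-g(b-\delta),&R&=\min(u,u')/v,
\end{align*}
with $u=\infty$ if $a=0$ and $u'=\infty$ if $b=1$. The \emph{isolation ratio} $R$ measures how far $g$ separates the core of $B$ from the outside, relative to the size of the core.

\begin{lemma}[Detectable boxes]
\label{lem:box}
Suppose $\alpha(g^n)\to0$. Fix a box $Q=\prod_kB_k$ of positive volume and a $\delta$ as above for all its sides. Let $R^n_k$ be the isolation ratio of $B_k$ under $g^n_k$. Assume either that
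\begin{enumerate}
\item[(a)] $R^n_k\ge c>0$ for all $k$ and $n$, or that
\item[(b)] for some $j$, some integer $C\ge1$ and some $T_n\to\infty$, we have $R^n_j\ge T_n^{-C}$ and $R^n_k\ge T_n^3$ for all $k\ne j$.
\end{enumerate}
Then $|\mu(Q)|\le2\omega(4m\delta)$.
\end{lemma}
\begin{proof}
Let $\Omega$ be the set where some $x_k$ is within $\delta$ of an endpoint of $B_k$, so $|\Omega|\le4m\delta$. It suffices to find functions $\chi_n$ with $|\chi_n|\le1$, $\int\chi_n\,d\mu\to0$, and $\chi_n\to\mathbf 1_Q$ uniformly off $\Omega$.

Let $z_k$ be the affine rescaling of $g^n_k(x_k)$ that sends the core $[a+\delta,b-\delta]$ of $B_k$ to $[0,1]$. Off $\Omega$, we have $z_k\in[0,1]$ if $x_k\in B_k$. Otherwise $z_k$ is at distance at least $R^n_k$ from $[0,1]$.

(a) Take $\chi_n=\chi(z)$, where $\chi:\R^m\to[0,1]$ is smooth, equals $1$ on $[0,1]^m$, and vanishes outside $(-c,1+c)^m$. Fourier inversion in polar coordinates gives $\chi(z)=\int_{|e|=1}\psi_e(e\cdot z)\,de$, with
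\[
\psi_e(t)=(2\pi)^{-m}\int_0^\infty\widehat\chi(re)\exp(\mathrm{i}rt)\,r^{m-1}dr .
\]
Two integrations by parts give $\psi_e'(t)=O(1/(1+t^2))$ uniformly in $e$. Hence
\[
\int\psi_e(e\cdot z)\,d\mu=\int\psi_e'(t)\,\mu\{e\cdot z>t\}\,dt=O(\alpha(g^n)).
\]

(b) Write $T=T_n$ and $w=(z_k/T)_{k\ne j}$. Let $\xi_0\in\R$ and $\xi\in\R^{m-1}$ be independent standard Gaussians, and let $\phi(t)=\E\sgn(t+\xi_0)$. For $\theta\in\R$ and $s>0$, the function
\[
\psi_{i,s}=\phi\bigg(\frac{z_j-\theta}{T^i\sqrt{s^2+|w|^2}}\bigg)
\]
is the average of the affine rules $\sgn(z_j-\theta+T^i(s\xi_0+\xi\cdot w))$. Therefore
\begin{equation}
K_\theta=\sum_{i=-C-1}^{0}(\psi_{i,1}-\psi_{i,T})
\end{equation}
satisfies $|\int K_\theta\,d\mu|\le2(C+2)\alpha(g^n)$. The denominators in $\psi_{i,1},\psi_{i,T},\psi_{i+1,1}$ are nondecreasing in this order. So $K_\theta$ sums increments of the monotone function $r\mapsto\phi((z_j-\theta)/r)$ over nonoverlapping intervals, and $|K_\theta|\le1$.

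We now work off $\Omega$ and use $|\phi(t/r)-\phi(t/r')|\le|\log(r/r')|$. If $x_k\notin B_k$ for some $k\ne j$, then $|w|\ge T^2$ and each summand is $o(1)$. Otherwise $|w|\le\sqrt m/T$. Replacing $w$ by $0$ then costs $o(1)$, and the sum telescopes:
\[
K_\theta=\phi\big(T^{C+1}(z_j-\theta)\big)-\phi\big((z_j-\theta)/T\big)+o(1).
\]
Take $\theta_0=-T^{-C}/2$ and $\theta_1=1+T^{-C}/2$. For both values, $|z_j-\theta|\ge T^{-C}/2$, so the first term is $\sgn(z_j-\theta)+o(1)$. The two second terms differ by $O(1/T)$. All these errors are uniform, so $\chi_n=(K_{\theta_0}-K_{\theta_1})/2$ works.
\end{proof}

Part (b) allows one badly isolated side, provided the other sides are well isolated on a comparable logarithmic scale. This is the source of the one extra question in \eqref{eq:silent}.

\begin{theorem}[Erasure criterion]
\label{thm:main}
A source is erasable if and only if there is a maximal chain all of whose states are silent.
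\end{theorem}

\begin{proof}[Proof of necessity]
Let $\alpha(g^n)\to0$. Extend the inverse of $g^n_k$ to a map $G:\R\to[0,1]$ by the constants $0$ and $1$. Let $\Lambda^n_k$ be the image of the Liouville measure $ds\,dt/(t-s)^2$ on $\{s<t\}$ under $(s,t)\mapsto[G(s),G(t)]$. This is a measure on $\cI$, and every neighborhood of a trivial interval has infinite mass.

For $B=[a,b]$ and $\delta$ as above, let $U(B)$ be the $\delta$-neighborhood of $B$. Let $X(B)$ be the compact set of intervals with one endpoint in $[a+\delta,b-\delta]$ and the other outside $(a-\delta,b+\delta)$. Every member of $X(B)$ crosses $B$. Conversely, an interval crossing $B$ is interior to $X(B)$ once $\delta$ is small.

Direct integration bounds the mass of $U(B)$ by both $\log(1+u/v)$ and $\log(1+u'/v)$. It gives $X(B)$ the mass $\log(1+v/u)+\log(1+v/u')$. Suppressing indices,
\begin{gather}
\Lambda(U(B))\le\log(1+R),\label{eq:U}\\
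\log(1+1/R)\le\Lambda(X(B))\le2\log(1+1/R).\label{eq:X}
\end{gather}

Fix a nonprincipal ultrafilter on $\mathbb N$, and let ``most $n$'' refer to its sets. A \emph{scale} is a real sequence $\lambda_n\ge1$. Write $y\lesssim\lambda$ if $y_n\le C\lambda_n$ for some $C$ and most $n$. Let $\sigma_k(\lambda)$ be the set of intervals that have no neighborhood $U$ with $\Lambda_k^n(U)\lesssim\lambda$. This set is closed and contains $\cT$. Any compact set disjoint from it has mass $\lesssim\lambda$.

If $B\in\sigma_k(\lambda)$ is nontrivial, then \eqref{eq:U} gives $R\ge1$ for most $n$, for each $\delta$. By \eqref{eq:X}, $X(B)$ has mass $\lesssim1$, so no interval crossing $B$ lies in $\sigma_k(\lambda)$. Thus $\sigma(\lambda)$ is a state. Any two scales are comparable under $\lesssim$, so these states form a chain. Extend it to a maximal chain, and let $\sigma$ be any state of the extension.

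Let $Q=\prod_kB_k$ have positive volume, with $B_j$ admissible for $\sigma_j$ and $B_k\in\sigma_k$ for $k\ne j$. We must show $\mu(Q)=0$. If $B_k=[0,1]$ for all $k\ne j$, then $Q$ is a difference of two halfspaces under every recoding, and the claim follows. Otherwise fix a small $\delta$ and compare $\sigma$ with the state $\sigma(1)$ of the constant scale.

Suppose $\sigma\supseteq\sigma(1)$. Then $X(B_k)$ misses $\sigma_k(1)$ for every $k$, including $j$. By \eqref{eq:X}, all $R_k^n$ are bounded below for most $n$. So Lemma~\ref{lem:box}(a) applies along a subsequence.

Suppose instead that $\sigma\subseteq\sigma(1)$. Put
\[
\lambda_n=\max\Big\{1,\ \min_{k\ne j}\Lambda^n_k(U(B_k))\Big\}.
\]
This is finite by \eqref{eq:U}. It tends to infinity along the ultrafilter, because $B_k\in\sigma_k(1)$ for $k\ne j$. One $k$ attains the minimum for most $n$, and for this $k$ we have $B_k\notin\sigma_k(\lambda)$. Comparability then forces $\sigma\supseteq\sigma(\lambda)$. Hence $X(B_j)$ misses $\sigma_j(\lambda)$. By \eqref{eq:U} and \eqref{eq:X}, for some $C'$ and most $n$,
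\[
R^n_j\ge e^{-C'\lambda_n},\qquad R^n_k\ge e^{\lambda_n}-1\quad(k\ne j).
\]
So Lemma~\ref{lem:box}(b) applies along a subsequence, with $T_n=e^{\lambda_n/4}$.

In both cases $|\mu(Q)|\le2\omega(4m\delta)$. Letting $\delta\to0$ shows that $\sigma$ is silent.
\end{proof}

For the converse, we compress each coordinate inside the intervals of the chain, with earlier intervals compressed far more strongly. Every affine rule is then nearly constant on boxes that nearly satisfy \eqref{eq:silent}.

\begin{proof}[Proof of sufficiency]
Let the silent chain end at $(\cM_1,\dots,\cM_m)$. Fix $0<\eta<1/10$. The parameter $0<\gamma<\eta^2$ will be chosen in terms of $m$ and $\eta$ only.

\emph{Step 1: finite trees.} Call a member of $\cM_j$ \emph{long} if its length is at least $\eta$. A finite family $\cF_j\ni[0,1]$ of long members is a tree under inclusion, with root $[0,1]$ and at most $1/\eta$ leaves. Its endpoints cut $[0,1]$ into closed \emph{pieces}. The \emph{region} $A(B)$ of a node $B$ is the union of the pieces in $B$ that lie in no child of $B$.

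By Lemma~\ref{lem:basic}(b), a region of measure above $3\eta$ can be split into parts at most two thirds as large by adding a long member. So we may assume that all regions have measure at most $3\eta$. Next, the endpoints of long members form a compact set. Take its first and last point in each closed grid interval of length $\gamma$ that meets it, and add long members with these endpoints.

Call a piece \emph{fine} if its length is at most $\gamma$. A piece that is not fine now has no endpoint of a long member in its interior, and we claim that it belongs to $\cM_j$. Indeed, a member crossing it could not be long, yet would have an endpoint of a long member in its interior. It would then contain that long member, which is impossible.

Call a node \emph{plain} if it has exactly one child and $|A(B)|\le\eta^2$. A node with $c$ children has at most $c+1$ pieces in its region. There are at most $1/\eta$ leaves, and fewer than $\eta^{-2}$ regions have measure above $\eta^2$. So the regions of nonplain nodes contain $O(\eta^{-2})$ pieces in each tree.

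\emph{Step 2: the recoding.} Partition $\cI$ by half-open squares of side $\eta^2$. A \emph{class} is the set of nodes of one tree that lie in one square, if this set is nonempty. Its nodes are nested, and any node between two of them lies in the same square. So each class is a path in its tree. There are $O(m\eta^{-4})$ classes.

For a class $E$ in coordinate $j$, let $\overline E$ be the closed $\eta^2$-neighborhood of its square. By compactness, the chain has a least state $\sigma[E]$ whose $j$th coordinate meets $\overline E$. List the classes of all coordinates as $E_1,E_2,\dots$ so that $\sigma[E_1]\subseteq\sigma[E_2]\subseteq\cdots$. For $B\in E_r$ define
\begin{equation}
\ell(B)=\gamma^r\big(|A(B)|+\varepsilon_B\big),\qquad
\rho(B)=\sum_{B'\supseteq B}\ell(B'),
\end{equation}
where the sum runs over the tree of $B$. Choose the $\varepsilon_B>0$ with sum at most $1$ and in general position. Then, for some $\kappa>0$, the values of $\rho$ within each tree are more than $2\kappa$ apart. Choose $N$ so that every piece is longer than $me^{-N\kappa}$. Let $g_j$ be continuous and piecewise linear, with slope $e^{-N\rho(B)}$ on $A(B)$.

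\emph{Step 3: decomposing an affine rule.} Fix $H=\theta+\sum_jc_jg_j(x_j)$. By approximation we may assume that all $c_j\ne0$. Give $B\in\cF_j$, and the pieces and points of its region, the \emph{level} $h(B)=\rho(B)-N^{-1}\log|c_j|$. Then $|\partial_jH|=e^{-Nh(B)}$ on $A(B)$.

The \emph{band} of a nonroot node $B$ is $[h(B)-\ell(B),h(B))$, which starts at the level of its parent. The band of the root $B$ is $(-\infty,h(B))$. For any $t$, the nodes of a tree whose bands contain $t$ partition the points of level above $t$, up to endpoints.

A \emph{cell} is a box $F=J\times\prod_{k\ne j}B_k$ in which $J$ is a piece of some level $t$ and each $B_k\in\cF_k$ has $t+\kappa$ in its band. Cells have disjoint interiors. They cover the cube except where two coordinates have levels within $\kappa$. Given one level, at most one region of another tree is that close, so this exceptional set has volume at most $3m^2\eta$.

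On $F$, the score varies by at most $me^{-N(t+\kappa)}$ when $x_j$ is fixed. It changes by the larger amount $|J|e^{-Nt}$ when $x_j$ traverses $J$. So $H$ has no zero on one of the two end faces of $F$ in direction $j$. Let $s_F$ be its sign there. If $x\in F$ and $\sgn H(x)\ne s_F$, then $H$ has a zero within $3\eta$ of $x$ in direction $j$. Each coordinate line contains at most one zero, so such points have total volume at most $6m\eta$. Consequently
\begin{equation}
\Big|\int\sgn H\,d\mu\Big|\le\sum_F|\mu(F)|+2\omega(9m^2\eta).
\label{eq:cells}
\end{equation}

\emph{Step 4: discarding a few cells.} If $J$ is not fine, then $J\in\cM_j$, and $\mu(F)=0$ because the last state is silent. Now let $J\subseteq A(B)$ be fine, with $B\in E_r$. Call $J$ \emph{good} if $B$ is plain and $h(B)+\kappa$ lies in the band of no nonroot node of a class $E_s$ with $s>r$.

For fixed $s>r$, those bands fill an interval of length at most $2\gamma^{r+1}$. The nodes of $E_r$ for which $h+\kappa$ falls in this interval are consecutive. Omitting the outermost one, their weights $\ell$ sum to at most $2\gamma^{r+1}$, so their regions have total measure at most $2\gamma$. The outermost one, if plain, has fine pieces of total length at most $2\gamma$.

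Summing over pairs of classes and adding the nonplain regions, the fine pieces that are not good have total length $O(m^2\eta^{-8}\gamma)$. Choose $\gamma$ to make this at most $\eta$. Their cells then contribute at most $\omega(\eta)$ to \eqref{eq:cells}.

\emph{Step 5: the remaining cells.} Let $J\subseteq A(B)$ be good, with $B\in E_r$, and let $F=J\times\prod_{k\ne j}B_k$ be a cell. Each $B_k$ is a root or belongs to a class listed before $E_r$. So the $k$th coordinate of $\sigma[E_r]$ contains an interval within $2\eta^2$ of $B_k$.

There is therefore a state $\tau$ in the chain such that $\tau_j$ has no nontrivial member in $\overline{E_r}$, and each $\tau_k$ with $k\ne j$ has a member $B_k'$ within $3\eta^2$ of $B_k$. If $\sigma[E_r]$ is the first state, take it as $\tau$. Otherwise Lemma~\ref{lem:basic}(c) supplies a smaller state with these properties.

A member of $\cM_j$ that crosses $J$ crosses neither $B$ nor its only child, so it is nested between them. It is then within $\eta^2$ of $B$ and lies in $\overline{E_r}$. Hence $J$ is admissible for $\tau_j$. Silence of $\tau$ gives $\mu(F')=0$ for $F'=J\times\prod_{k\ne j}B'_k$, and so $|\mu(F)|\le\int_{F\triangle F'}|f|$.

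For fixed $J$ and $k$, the possible $B_k$ are long and have disjoint interiors. There are at most $1/\eta$ of them, and no point is within $3\eta^2$ of three of them. So the sets $F\triangle F'$ over $J$ lie in a set of volume at most $12m\eta|J|$, and cover each point at most $2^m$ times. Summing over $J$ and $j$ in \eqref{eq:cells}, we obtain
\[
\alpha(g)\le2\omega(9m^2\eta)+\omega(\eta)+m2^m\omega(12m\eta),
\]
which tends to $0$ with $\eta$.
\end{proof}

The criterion mentions neither recodings nor classifiers. It depends only on the order of each coordinate and on which boxes have equal probability under the two classes.

\section{Analytic Sources and Sequential Folding}
\label{sec:analytic}
A silent chain may alternate among the coordinates infinitely often. We now show that analyticity makes alternation unnecessary. Call the source \emph{analytic} if $t\mapsto\mu([0,t]\times\prod_{k\ne j}B_k)$ is real analytic on $(0,1)$, for all $j$ and all intervals $B_k$. This holds when $f$ is a polynomial. It also holds when the classes are finite mixtures of nondegenerate Gaussians in the original coordinates.

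Let $\cG(\cL)$ be the $\sigma$-field generated by a lamination $\cL$ and the null sets. The \emph{fold} $\pi$ of a maximal lamination $\cM$ records membership in each interval of a countable dense subset of $\cM$. It generates $\cG(\cM)$ up to null sets. For example, the intervals symmetric about the origin give a fold equivalent to $|x|$.

\begin{theorem}[Sequential folding]
\label{thm:analytic}
If \eqref{eq:fold} holds for some order of the features and some folds, then the source is erasable. For analytic sources the converse also holds.
\end{theorem}
\begin{proof}
By the chain rule and induction, \eqref{eq:fold} is equivalent to
\begin{equation}
Y\perp\big(\pi_1(D_1),\dots,\pi_{j-1}(D_{j-1}),D_j\big)\quad\text{for all }j.
\label{eq:indep}
\end{equation}
A lamination is closed under intersection up to null sets. So \eqref{eq:indep} says that, for each $j$, we have $\mu(\prod_kB_k)=0$ whenever $B_k\in\cM_k$ for $k<j$ and $B_k=[0,1]$ for $k>j$.

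Assume this, and choose any maximal lamination $\cM_m$. Extend the states $(\cM_1,\dots,\cM_i,\cT,\dots,\cT)$, $0\le i\le m$, to a maximal chain. Its states have the form $(\cM_1,\dots,\cM_{i-1},\cL,\cT,\dots,\cT)$ with $\cL\subseteq\cM_i$. Testing silence in coordinate $l$ produces either a box of volume zero or a box of the type above with $j=\max(i,l)$. So Theorem~\ref{thm:main} applies.

Conversely, take a silent maximal chain for an analytic source. Let it end at $(\cM_1,\dots,\cM_m)$, with folds $\pi_k$. Call a lamination $\cL$ \emph{complete} if all its admissible intervals lie in $\cG(\cL)$. Every larger lamination is then complete and has the same $\sigma$-field. Maximal laminations are complete, and $\cT$ is not.

If $\cL$ is incomplete, choose an admissible $W\notin\cG(\cL)$. Remove from the interior of $W$ the interiors of all members contained in $W$, and call the rest $A$. Countably many of these interiors have the same union, so $|A|>0$. A member with an endpoint interior to $W$ is contained in $W$, and so has no point of $A$ in its interior. Hence every interval with endpoints in $A$ is admissible. By analyticity, if \eqref{eq:silent} holds for fixed $B_k$ and all $J$ with endpoints in $A$, then it holds for all $J$.

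For each $j$, let $\sigma^j$ be the intersection of the states of the chain that are complete in coordinate $j$. There are two cases.

\emph{Case 1: $\sigma^j_j$ is complete.} Then $\sigma^j$ is not the first state, and every smaller state $\tau$ is incomplete in coordinate $j$. Silence and analyticity give \eqref{eq:silent} for all $J$ and all $B_k\in\tau_k$. By Lemma~\ref{lem:basic}(c) and continuity, this extends to $B_k\in\sigma^j_k$. Thus $Y$ is independent of $D_j$ taken jointly with all those $\pi_k(D_k)$ for which $\sigma^j_k$ is complete.

\emph{Case 2: $\sigma^j_j$ is incomplete.} Take $W$ and $A$ for this lamination, and let $p<q$ lie in $A$. Choose $\delta<(q-p)/2$ so that $W'=[p-\delta,q+\delta]$ is interior to $W$. Consider the intervals that have an endpoint in $W'$ and contain $[p-\delta,p+\delta]$ or $[q-\delta,q+\delta]$. They form a compact set disjoint from $\sigma^j_j$, hence disjoint from some complete $\tau_j$ in the chain.

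By Lemma~\ref{lem:basic}(a), there are points $p',q'$ within $\delta$ of $p,q$ that are interior to no member of $\tau_j$ with an endpoint in $W'$. Then $[p',q']$ is admissible for $\tau_j$, so it lies in $\cG(\tau_j)=\cG(\cM_j)$. Letting $\delta\to0$ gives $[p,q]\in\cG(\cM_j)$. Silence of the last state now gives \eqref{eq:silent} for $J=[p,q]$ and $B_k\in\cM_k$, and analyticity extends this to all $J$. Thus $Y$ is independent of $D_j$ taken jointly with all the folds.

List the coordinates of Case~1 in nondecreasing order of $\sigma^j$, followed by those of Case~2. This order satisfies \eqref{eq:indep}.
\end{proof}

\section{Relation to Existing Results on Halfspaces}
Table~\ref{tab:position} compares the criterion with the closest results. Zaitsev's construction \cite{zaitsev} chooses a new pair of distributions for each accuracy. Here the source is fixed and only its scales vary. Theorem~\ref{thm:main} decides, for every such source, whether his instability can occur in halfspace probabilities. Boman and Lindskog describe a related failure of uniqueness for homogeneous measures of infinite mass \cite{boman}.

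\begin{table}[t]
\caption{What is known about hiding a target from affine rules.}
\label{tab:position}
\centering
\footnotesize
\begin{tabularx}{\columnwidth}{@{}p{0.24\columnwidth}p{0.27\columnwidth}X@{}}
\toprule
Result & Setting & Conclusion\\
\midrule
Cram\'er--Wold \cite{cramerwold} & One source, one encoding & An informative source has positive advantage\\
Zaitsev \cite{zaitsev} & Constructed pairs of laws & Distant laws can have close projections\\
LEACE \cite{leace} & Convex losses & Affine scores fail exactly when class means agree\\
CFD \cite{cfd} & One recoding & Upper bound on the change in contributions\\
Theorem~\ref{thm:main} & One source, all increasing recodings & Exact criterion for the advantage to approach zero\\
\bottomrule
\end{tabularx}
\end{table}

Several tools come from other areas. Bonahon showed that degenerating Liouville measures concentrate on laminations \cite{bonahon}, and Bonahon and \v Sari\'c treat the noncompact case \cite{bonahonsaric}. Our piecewise linear recodings are analogues of Thurston's earthquakes, which are used there for the converse. Lemma~\ref{lem:box}(a) is the standard representation of a smooth function by halfspaces, as in Barron's work \cite{barron}. The simplification of halfspaces under extreme stretching underlies stair-convexity \cite{bukh} and signed tropical convexity \cite{loho}. What we add is the comparison of degeneration rates across coordinates, through Lemma~\ref{lem:box}(b), and the proof that the resulting constraints are the only ones.

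\section{Erasure of Gaussian Classes}
For Gaussian classes the criterion becomes a finite calculation. We work in the original coordinates and write $\Sigma_S$ for a principal submatrix.

\begin{corollary}[Principal-minor test]
\label{cor:gauss}
Let the classes be $\mathcal N(\nu^\pm,\Sigma^\pm)$ with $\Sigma^\pm$ positive definite. The source is erasable if and only if
\begin{equation}
\nu^+=\nu^-\ \text{ and }\ \det\Sigma^+_S=\det\Sigma^-_S\ \text{ for all }S\subseteq[m].
\label{eq:minors}
\end{equation}
\end{corollary}
\begin{proof}
Assume \eqref{eq:minors} and center the source. Within each class,
\[
\E\exp\Big(-\sum_is_iD_i^2\Big)=\det\big(\mathrm{Id}+2\Sigma^\pm\operatorname{diag}(s)\big)^{-1/2}
\]
for $s\ge0$, and the right side depends only on the principal minors. So $(|D_1|,\dots,|D_m|)$ is independent of $Y$. By central symmetry, the sign of $D_j$ is fair given these moduli and $Y$. Hence \eqref{eq:indep} holds with $\pi_k=|\cdot|$.

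Conversely, assume \eqref{eq:indep}. Each $D_j$ is independent of $Y$, so the means agree. Each $\cG(\cM_k)$ contains a bounded interval $W_k$ of positive length. To see this on $[0,1]$, use Lemma~\ref{lem:basic}(b) twice to get members $[0,1]\supsetneq B\supsetneq B'$ of positive length. Either $B'$ or $B\setminus B'$ is an interval whose closure avoids $0$ and $1$.

Let $j$ be the last element of $S$, and let $p^\pm_S$ be the class densities of $D_S$. By \eqref{eq:indep}, the two functions
\[
q^\pm(t)=\int_{\prod_{k\in S\setminus\{j\}}W_k}p^\pm_S(x,t)\,dx
\]
coincide. The domain of integration is bounded, so as $t\to\infty$,
\[
\log q^\pm(t)=-\tfrac12\big[(\Sigma^\pm_S)^{-1}\big]_{jj}\,t^2+O(t).
\]
By Cramer's rule, $\det\Sigma^\pm_{S\setminus\{j\}}/\det\Sigma^\pm_S$ is therefore the same for both classes. Induction on $|S|$ gives \eqref{eq:minors}.
\end{proof}

The determinant condition says that every coalition has the same differential entropy in both classes. Consider centered features with unit variances. Two features with class correlations $\pm.99$ are erasable, although their Bayes accuracy exceeds $.95$. With correlations $.01$ and $.02$ they are not. For three features with all correlations $1/3$ in one class and $-1/3$ in the other, each pair is erasable but the triple is not.

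\section{Interaction Rank and Surviving Contributions}
A second family has all its value in the full coalition. Let $D$ be uniform on $[0,1]^m$, with $m\ge2$, and let
\begin{equation}
\E[Y\mid D=x]=\sum_{r=1}^{d}\prod_{j=1}^ma_{jr}(x_j),\qquad\int_0^1a_{jr}=0.
\label{eq:rank}
\end{equation}
Every proper coalition is independent of $Y$. So $\Delta_g(i\mid[m]\setminus\{i\})=\alpha(g)/2$ for each $i$, and all other contributions vanish.

\begin{corollary}[Rank threshold]
\label{cor:rank}
If $d<m$, the source \eqref{eq:rank} is erasable. If $d\ge m$ and, for each $j$, the factors $a_{j1},\dots,a_{jd}$ are linearly independent polynomials of which no two share a zero in $[0,1]$, then it is not erasable.
\end{corollary}
\begin{proof}
Let $d<m$ and $r\le d$, and put $\Psi(x)=\int_0^xa_{rr}$. We use the usual coding of a lamination by the excursions of a function \cite{legall}. The closures of the components of the sets $\{|\Psi|>c\}$, $c\ge0$, do not cross. Extend them to a maximal lamination $\cM_r$.

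If $\Psi(p)\ne\Psi(q)$, then one of these components crosses $[p,q]$. Take $c$ strictly between $|\Psi(p)|$ and $|\Psi(q)|$ if these differ, and $c=0$ otherwise. Hence $\int_Ba_{rr}=0$ for every $B\in\cM_r$. Choose the other laminations arbitrarily. Condition \eqref{eq:indep} is automatic for $j<m$. It holds for $j=m$ because coordinate $r$ annihilates the $r$th summand.

Now take $d\ge m$ with factors as stated, and suppose \eqref{eq:indep} holds after reordering. Then
\[
\sum_{r=1}^d\Big(\prod_{k<m}\int_{B_k}a_{kr}\Big)a_{mr}=0\quad\text{for all }B_k\in\cM_k.
\]
By linear independence, each coefficient vanishes for all choices of the $B_k$. So for each $r$ there is a $k<m$ such that $a_{kr}$ integrates to zero on every member of $\cM_k$. Since $d\ge m$, two indices $r\ne s$ share the same $k$. By Lemma~\ref{lem:basic}(b), $\cM_k$ has arbitrarily short members of positive length. Each contains a zero of $a_{kr}$ and a zero of $a_{ks}$. Compactness gives a common zero, a contradiction.
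\end{proof}

For an explicit example, take
\begin{equation}
\E[Y\mid D=x]=\frac1m\sum_{r=1}^m\prod_{j=1}^m\Big(x_j^r-\frac1{r+1}\Big).
\end{equation}
The zeros $(r+1)^{-1/r}$ are distinct. Every feature therefore keeps a contribution bounded away from zero under all recodings. Deleting any one summand makes the entire contribution system erasable.

\section{Discussion and Conclusion}
Increasing recodings can remove all affine contributions exactly when the source admits a silent maximal chain. For analytic sources, this means that the features can be folded one after another without any of them revealing the target when its turn comes. Erasability depends on exact cancellation and is unrelated to the strength of the signal, since the criterion is unchanged when $f$ is multiplied by a nonzero constant.

The results decide whether $\inf_g\alpha(g)$ is zero. They do not compute it when it is positive, and the compactness argument gives no numerical bound. They concern population accuracy for sources with a density. Determining the surviving advantage, even for two Gaussian features, remains open, as does the corresponding criterion for polynomial classifiers.

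\begin{thebibliography}{99}
\footnotesize
\bibitem{cfd} T.~Oladunni and F.~Ganiyu-Adewumi, ``Complementary feature domains: Information preservation does not imply predictive-contribution preservation,'' arXiv preprint, Oct. 2026.
\bibitem{cramerwold} H.~Cram\'er and H.~Wold, ``Some theorems on distribution functions,'' \emph{J. London Math. Soc.}, vol.~11, pp.~290--294, 1936.
\bibitem{zaitsev} A.~Yu. Zaitsev, ``Non-stability of the inversion of the Radon transform,'' \emph{J. Math. Sci.}, vol.~88, no.~1, pp.~53--58, 1998.
\bibitem{bobkov} S.~G. Bobkov and F.~G\"otze, ``Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance,'' arXiv preprint, 2024.
\bibitem{xu} Y.~Xu, S.~Zhao, J.~Song, R.~Stewart, and S.~Ermon, ``A theory of usable information under computational constraints,'' in \emph{Proc. ICLR}, 2020.
\bibitem{leace} N.~Belrose, D.~Schneider-Joseph, S.~Ravfogel, R.~Cotterell, E.~Raff, and S.~Biderman, ``LEACE: Perfect linear concept erasure in closed form,'' in \emph{Proc. NeurIPS}, 2023.
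\bibitem{boman} J.~Boman and F.~Lindskog, ``Support theorems for the Radon transform and Cram\'er--Wold theorems,'' \emph{J. Theoret. Probab.}, vol.~22, 2009, arXiv:0802.4373.
\bibitem{bonahon} F.~Bonahon, ``The geometry of Teichm\"uller space via geodesic currents,'' \emph{Invent. Math.}, vol.~92, pp.~139--162, 1988.
\bibitem{bonahonsaric} F.~Bonahon and D.~\v Sari\'c, ``A Thurston boundary for infinite-dimensional Teichm\"uller spaces,'' arXiv:1805.05997, 2018.
\bibitem{barron} A.~R. Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~930--945, 1993.
\bibitem{bukh} B.~Bukh, J.~Matou\v sek, and G.~Nivasch, ``Lower bounds for weak epsilon-nets and stair-convexity,'' \emph{Israel J. Math.}, vol.~182, pp.~199--228, 2011.
\bibitem{loho} G.~Loho and L.~A. V\'egh, ``Signed tropical convexity,'' in \emph{Proc. ITCS}, 2020.
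\bibitem{legall} J.-F. Le~Gall and F.~Paulin, ``Scaling limits of bipartite planar maps are homeomorphic to the 2-sphere,'' \emph{Geom. Funct. Anal.}, vol.~18, pp.~893--918, 2008.
\end{thebibliography}
\end{document}
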